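# ON THE NUMBER OF SWEEPS NEEDED BY ROW-BY-ROW METHODS FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlinear ABS methods read a system of $n$ equations one row at a time. A row is one component together with its gradient, and $n$ rows make a sweep. Suppose that $\alpha^2K\|F(x_0)\|\le h$ and that, within distance $12h/(\alpha K)$ of $x_0$, the Jacobian is $K$-Lipschitz in the Frobenius norm and its inverse is bounded by $\alpha$ in the spectral norm. The damped Newton method then reaches the stage of quadratic convergence in $O(h)$ sweeps. We give a randomized row method that does so in $O(1+h^{2/3}+h/\sqrt n)$ sweeps on average. For large $n$ and $(\log n)^C\le h\le n^{3/2}$, we prove that this is optimal among all row methods, up to a power of $\log n$. For large $h\le\sqrt n/\log n$, every deterministic row method that stays in this ball needs $h/(\log h)^C$ sweeps in the worst case.

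## §1. Introduction

Abaffy, Galántai and Spedicato [2] extended the ABS class [1] to the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:D\subset\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

A major iteration of their algorithm has $n$ minor steps. The $j$-th step evaluates only $f_j$ and $\nabla f_j$, and moves the point before the next equation is read. Huang [8] wrote this iteration as an inexact Newton step and gave a Kantorovich type theorem, assuming that $F'$ is Lipschitz continuous in the Frobenius norm. His aim was to guide the choice of initial points. However, his bound on $\|F(x_0)\|$ contains a factor that decreases exponentially with $n$, and the comparison with Newton's method treats the movement within a sweep purely as an error.

This leaves open whether reading the equations one at a time can help when the initial point is poor. The natural measure of an initial point is

$$h=\alpha^2K\|F(x_0)\|,$$

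where $K$ is the Lipschitz constant of $F'$ and $\alpha$ bounds $\|F'(x)^{-1}\|$. When $h$ is large, data at $x_0$ cannot guarantee that a solution exists. The bound $\alpha$ is therefore assumed on a ball, as in the Newton–Mysovskikh theorem [12].

Under such assumptions, Nesterov's modified Gauss–Newton method [10] and the damped Newton method (see Polyak and Tremba [13]) take $O(h)$ steps before quadratic convergence begins. Yudin and Gasnikov [17] proved this order optimal for Gauss–Newton type methods, using a single equation in many unknowns. Sampled Gauss–Newton methods are studied in [4, 14], where the estimates involve further constants, such as bounds on the sampled Jacobians or their variances. We know of no earlier bound below order $h$ sweeps that uses only $\alpha$, $K$ and $\|F(x_0)\|$.

In this paper we consider all methods that use the same information as the ABS class, and we keep the Lipschitz condition of [8]. Up to logarithmic factors, the optimal number of sweeps for square systems of large dimension is

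- $h^{2/3}$ for randomized methods, when $(\log n)^C\le h\le n^{3/2}$ (Theorems 3.1 and 5.1);
- $h$ for deterministic methods, when $h$ is large and $h\le\sqrt n/\log n$ (Theorem 6.1).

Thus reading rows singly can save a power of $h$. In the second range, no deterministic choice of the ABS parameters, of the order of the equations, or of damping factors can obtain this saving. Our algorithm has major and minor iterations, but it does not belong to the ABS class. The results concern worst-case numbers of evaluations, and the constants are not optimized.

The algorithm uses the recursive gradient estimator of [11, 7] and the residual-weighted sampling of the nonlinear Kaczmarz method [15]. The lower bounds use chain functions in the spirit of [5] and a division into phases as in [16], where randomized and deterministic methods are separated for convex finite sums. The main difficulty is to construct chains whose square Jacobians are uniformly invertible everywhere. This is done in §4.

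## §2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The derivative of a Jacobian $G'$ in the direction $v$ is $G''[v]$. We assume the following on $D=\bar B(x_0,12h/(\alpha K))$.

(A1): $F$ is continuously differentiable and $\|F'(x)-F'(y)\|_F\le K\|x-y\|$.

(A2): $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le\alpha$.

(A3): $\alpha^2K\|F(x_0)\|\le h$.

The positive numbers $\alpha,K,h$ are known to the method. No bound on $\|F'\|$ is assumed. Replacing $F$ by

$$x\mapsto\alpha^2K\,F\big(x_0+x/(\alpha K)\big), \tag{2.1}$$

we may take $x_0=0$ and $\alpha=K=1$. Denote this normalized class by $\mathcal F(n,h)$. Its members satisfy

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac12\|y-x\|^2. \tag{2.2}$$

A *row evaluation* returns $f_j(y)$ and $\nabla f_j(y)$ for a chosen index $j$ and point $y\in D$. A *row method* chooses its evaluations and its output $\hat x\in D$ by arbitrary measurable rules from the previous answers. It *succeeds* if $\|F(\hat x)\|\le1$.

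Let $S_{\rm det}(n,h)$ be the least $S$ such that some deterministic row method succeeds on every $F\in\mathcal F(n,h)$ within $nS$ evaluations. Define $S_{\rm ran}(n,h)$ in the same way for randomized methods, requiring success with probability at least $1/2$ on each $F$.

If $\rho=\|F(x)\|>1$, the damped Newton step $-F'(x)^{-1}F(x)/\rho$ has length at most $1$. By (2.2), it lowers the residual by at least $1/2$. Hence

$$S_{\rm det}(n,h)\le2h. \tag{2.3}$$

For the lower bounds we construct maps $H$ that satisfy (A1)–(A3) on all of $\mathbb R^n$, with $x_0=0$ and $\alpha,K\ge1$. Through (2.1), a row method can be run on $H$. It then uses only points with $\|x\|\le12h$, and it fails if $\|H(\hat x)\|>1$.

We need three known facts.

**Property 2.1** (Hadamard; see [12]). A $C^1$ map $\mathbb R^M\to\mathbb R^M$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $\mathbb R^M$.

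**Property 2.2** (Kashin [9]). There is an absolute constant $c_0\in(0,1)$ such that every $\mathbb R^n$ has a subspace $E$ of dimension at least $n/2$ on which $\sum_j|v_j|\ge c_0\sqrt n\,\|v\|$.

**Property 2.3** (see [3]). If $u$ is uniform on the unit sphere of a $\nu$-dimensional subspace, then $\Pr(|u^Tx|\ge1)\le2\exp(-\nu/(2\|x\|^2))$ for $x\ne0$.

## §3. A Randomized Algorithm and Its Convergence Theorem

Let the current residual have norm $\rho$. Over a distance $R$, the linearization error is of order $R^2$. Its part orthogonal to the residual changes the residual norm by only about $R^4/\rho$. Its parallel part is a scalar function, whose gradient can be followed by sampling rows. This suggests travelling a distance of order $\rho^{1/3}$ in each major iteration.

**Algorithm (RS)**

Step 0: Let $x_0=0$ and $k:=0$. Evaluate all rows at $x_0$.

Step 1: Let $\rho=\|F(x_k)\|$. If $\rho\le1$, continue with Newton's method. Otherwise put

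$$A=F'(x_k),\qquad r=F(x_k)/\rho,\qquad R=R(\rho)=\tfrac1{16}\min\{\rho^{1/3},\sqrt n\},\qquad s=R/n,$$

and let $d_0=0$, $g_0=A^Tr$, $i:=0$.

Step 2: Let $d_{i+1}$ be the minimizer of least norm of

$$g_i^Td+\frac2\rho\|Ad\|^2\qquad\text{subject to }\|d-d_i\|\le s. \tag{3.1}$$

If $i+1=n$ or $\|Ad_{i+1}\|^2>\rho R/8$, go to Step 4.

Step 3: Draw an index $j$ with probability $r_j^2$, and put

$$g_{i+1}=g_i+\big[\nabla f_j(x_k+d_{i+1})-\nabla f_j(x_k+d_i)\big]/r_j. \tag{3.2}$$

Let $i:=i+1$ and go to Step 2.

Step 4: Evaluate all rows at $y=x_k+d_{i+1}$. If $\|F(y)\|\le\rho-R/12$, accept $x_{k+1}=y$. Otherwise let $x_{k+1}=x_k$. Let $k:=k+1$ and go to Step 1.

A major iteration costs at most three sweeps. All its subproblems (3.1) have the same matrix, so one singular value decomposition serves for all of them.

In the next two lemmas, $F\in\mathcal F(n,h)$. We fix $x=x_k$ with $\rho>1$ and $\bar B(x,R)\subset D$, and denote

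$$\eta_i=g_i-F'(x+d_i)^Tr.$$

**Lemma 3.1.** *With probability at least $3/4$, $\|\eta_i\|\le1/8$ throughout the major iteration.*

**Proof.** The point $d_{i+1}$ is determined before $j$ is drawn. Put $B=F'(x+d_{i+1})-F'(x+d_i)$. The increment in (3.2) has conditional mean $B^Tr$, and its conditional second moment is at most $\|B\|_F^2\le s^2$.

Thus $\eta_i$, stopped when the minor steps end, is a martingale with $\eta_0=0$ and $\mathbb E\|\eta_i\|^2\le ns^2\le1/256$. Doob's maximal inequality [6], applied to $\|\eta_i\|^2$, bounds the exceptional probability by $64/256$. ∎

**Lemma 3.2.** *If $\|\eta_i\|\le1/8$ throughout the major iteration, then Step 4 accepts.*

**Proof.** Define

$$\psi(d)=r^T[F(x+d)-F(x)]+\frac2\rho\|Ad\|^2.$$

Let $\|d\|\le R$ and $w=F(x+d)-F(x)$. By (2.2), $\|w\|^2\le2\|Ad\|^2+R^4/2$. Since $R^3\le\rho/4096$,

$$\|F(x+d)\|\le\frac{\rho^2+\|F(x+d)\|^2}{2\rho}=\rho+r^Tw+\frac{\|w\|^2}{2\rho}\le\rho+\psi(d)-\frac{\|Ad\|^2}\rho+\frac R{100}. \tag{3.3}$$

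Put $u=4Ad_{i+1}/\rho$ and $v=g_i+A^Tu$. The optimality condition for (3.1) gives $v^T(d_{i+1}-d_i)=-s\|v\|$. By (2.2) and the convexity of $\|Ad\|^2$,

$$\psi(d_{i+1})-\psi(d_i)\le s\big(-\|v\|+\|\eta_i\|+s/2\big). \tag{3.4}$$

With $J=F'(x+d_{i+1})$, we have

$$v=J^T(r+u)+(A-J)^Tu+[F'(x+d_i)-J]^Tr+\eta_i.$$

Hence (A1) and (A2) give

$$\|v\|\ge1-(1+R)\|u\|-s-1/8.$$

Suppose that $\|Ad_{i+1}\|^2\le\rho R/8$. Then $\|u\|^2\le2R/\rho$, so

$$(1+R)\|u\|\le8^{-1/2}+2048^{-1/2}<0.38.$$

Since $s\le1/16$, (3.4) shows that $\psi$ decreases by at least $s/4$ in this step. If this happens in all $n$ steps, then $\psi(d_n)\le-R/4$, and (3.3) proves the lemma.

Otherwise, the last step, and no earlier one, has $\|Ad_{i+1}\|^2>\rho R/8$. From $\psi(d_i)\le-is/4$, $\eta_0=0$ and (3.4), we get $\psi(d_{i+1})\le s^2/2\le R/32$. By (3.3), the residual is at most

$$\rho+R\Big(\frac1{32}-\frac18+\frac1{100}\Big)\le\rho-\frac R{12}.\qquad∎$$

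**Theorem 3.1.** *Let $F\in\mathcal F(n,h)$, with any $n\ge1$ and $h>0$. Algorithm (RS) remains in $D$. The expected number of sweeps until $\|F(x_k)\|\le1$ is at most*

$$1+1152\,h^{2/3}+768\,h/\sqrt n. \tag{3.5}$$

*From that point on, the iterates converge quadratically to a solution $x^*$ of (1.1). After $l$ Newton steps, the residual is at most $2\cdot2^{-2^l}$.*

**Proof.** Write $\rho_k=\|F(x_k)\|$. An accepted step has length at most $R$ and lowers the residual by at least $R/12$. Hence

$$\|x_k\|\le12(h-\rho_k). \tag{3.6}$$

Since $R\le\rho_k$, it follows that $\bar B(x_k,R)\subset D$.

The function $R(\cdot)$ is nondecreasing, so an accepted step satisfies $\int_{\rho_{k+1}}^{\rho_k}12\,dt/R(t)\ge1$. The number of accepted steps is therefore at most

$$\int_0^h\frac{12\,dt}{R(t)}\le288\,h^{2/3}+192\,h/\sqrt n.$$

By Lemmas 3.1 and 3.2, each major iteration is accepted with conditional probability at least $3/4$. Each costs at most three sweeps, and (3.5) follows.

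When $\rho_k\le1$, the Newton step has length at most $\rho_k$, and $\rho_{k+1}\le\rho_k^2/2$ by (2.2). Thus (3.6) persists, the stated residual bound holds, and $x_k$ converges to a zero $x^*\in D$. Finally, (2.2) and (A2) give $\|x_{k+1}-x^*\|\le\|x_k-x^*\|^2/2$. ∎

## §4. Two Auxiliary Maps

We now construct two maps of $\mathbb R^M$ whose coordinates become active one after another. They are built on a binary tree, so that distortions are multiplied along only $\log_2M$ levels.

Let

$$M=2^q,\quad q\ge1,\qquad\Lambda=8q^2,\qquad\varepsilon=2/\Lambda,\qquad m_l=2^l\big(2+(2\Lambda+3)l\big).$$

From now on, $X\lesssim Y$ means $X\le Cq^CY$ with an absolute constant $C$. Bernoulli's inequality gives

$$\tfrac12\le(1-\varepsilon)^q\le(1+\varepsilon)^q\le2,\qquad\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^q\le(1-\varepsilon)^{-2q}\le1+\frac1q. \tag{4.1}$$

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Put

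$$\varphi(u)=\int_0^u(1-\chi(t))\,dt,\qquad\omega(u)=\int_0^u\chi(|t|-1)\,dt.$$

Then $\varphi=0$ on $(-\infty,0]$ and $u-\varphi(u)\le1$. Also $\omega(u)=u$ on $[-1,1]$ and $|\omega|\le2$.

Repeated halving of $I_0=\{1,\dots,M\}$ produces the dyadic intervals. An interval $I$ of size $2^l\ge2$ has a left half $I^-$ and a right half $I^+$. We call $\max I^-$ its *split*. Each $k\in\{1,\dots,M-1\}$ is the split of exactly one interval. Define

$$\chi_I(u)=\chi\Big(\frac{u-m_{l-1}}{2\Lambda2^l}\Big),\qquad\varphi_I(u)=2^l\varphi\Big(\frac{u-m_{l-1}}{2^l}-2\Lambda\Big),\qquad\omega_I(u)=2^l\omega(u/2^l).$$

For $\xi\in\mathbb R^M$, let $c_{\{i\}}=t_{\{i\}}=\xi_i$. Using the subscripts $\pm$ for $I^\pm$, define recursively

$$c_I=c_--\varphi_I(c_-)+c_+-\chi_I(c_-)\,\omega_I(c_+),\qquad t_I=t_-+\Lambda\varphi_I(c_-). \tag{4.2}$$

These functions depend only on the coordinates in $I$. For the interval $I$ with split $k$, put $\tau_k=\Lambda\varphi_I(c_-)$ and $\bar k=\min I$. The two maps are

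$$\Phi_1=c_{I_0},\quad\Phi_{k+1}=c_+-\tau_k;\qquad\qquad\Psi_1=t_{I_0},\quad\Psi_{k+1}=t_+-\tau_k.$$

Both vanish at $0$. Expanding the recursion for $t_I$ gives

$$\Psi(\xi)=\xi+\sum_{k=1}^{M-1}\tau_k(\xi)\,(e_{\bar k}-e_{k+1}), \tag{4.3}$$

where $\tau_k$ depends only on $\xi_1,\dots,\xi_k$.

**Lemma 4.1.** *If $|I|=2^l$ and $\xi_{\max I}\le2$, then $c_I\le m_l$. Consequently, if $I$ has split $k$ and $\xi_k\le2$, then $\tau_k=0$ and $\chi_I(c_-)=1$.*

**Proof.** The case $l=0$ is clear. For $l\ge1$, we always have $c_--\varphi_I(c_-)\le m_{l-1}+(2\Lambda+1)2^l$. By induction, $c_+\le m_{l-1}$. Therefore

$$c_I\le2m_{l-1}+(2\Lambda+3)2^l=m_l.$$

The second assertion follows by applying the first to $I^-$. ∎

Let $P_k$ be the projection onto the first $k$ coordinates, and let $N(\xi)=\Phi(\xi)-\xi$.

**Lemma 4.2.** *If $0\le k<M$ and $|\xi_i|\le2$ for all $i>k$, then*

$$N(\xi)=P_{k+1}N(\xi)=N(P_{k+1}\xi).$$

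**Proof.** We first show, by induction on $|I|$, that $c_I=c_-$ whenever the split $j$ of $I$ exceeds $k$. All splits inside $I^+$ also exceed $k$, so $c_+=\xi_{j+1}$. Hence $\omega_I(c_+)=c_+$. Lemma 4.1 now gives $c_I=c_-$ and $\Phi_{j+1}=\xi_{j+1}$. This proves the first equality.

Next, each $c_I$ with $\min I\le k+1$ has the same value at $\xi$ and at $P_{k+1}\xi$. This again follows by induction: either the split exceeds $k$ and $c_I=c_-$ at both points, or both halves begin at or before $k+1$. The components $\Phi_1,\dots,\Phi_{k+1}$ involve only such intervals. ∎

Let $a$ and $b$ be the partial derivatives of $c_I$ with respect to $c_-$ and $c_+$, and let $\kappa=\varphi_I'(c_-)\in[0,1]$. According as $c_-\le m_{l-1}+2\Lambda2^l$ or not, we have

$$\text{(i)}\ \ \kappa=0,\ \ |a-1|\le\varepsilon,\ \ 0\le b\le1;\qquad\text{or}\qquad\text{(ii)}\ \ a=1-\kappa,\ \ b=1. \tag{4.4}$$

**Lemma 4.3.** *For $G=\Phi$ and $G=\Psi$, at every point,*

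$$\|G'e_i\|\lesssim1\quad(1\le i\le M),\qquad\|G''[v]\|_F\lesssim\|v\|.$$

**Proof.** For $i\in I$, the derivative $\partial c_I/\partial\xi_i$ is a product of at most $q$ factors $a$ or $b$. It therefore lies in $[0,2]$, and $\|\nabla c_I\|^2\le4|I|$.

As functions of $(c_-,c_+)$, both $c_I$ and $\varphi_I(c_-)$ have second derivatives of size $O(1/|I|)$. Since $c_-$ and $c_+$ depend on disjoint coordinates,

$$\|\nabla^2c_I\|\le(1+\varepsilon)\max\{\|\nabla^2c_-\|,\|\nabla^2c_+\|\}+O(1).$$

Thus $c_I$ and $\varphi_I(c_-)$ have Hessians of norm $O(q)$, supported on $I\times I$.

Each component of $G$ is a sum of at most $q+1$ of the functions $c_I$ and $\pm\tau_k$. Each of these functions is used at most twice in all, and each index lies in $q+1$ intervals. The Cauchy–Schwarz inequality now gives $\sum_j(\partial_iG_j)^2\lesssim1$ and $\sum_j\|\nabla^2G_j\,v\|^2\lesssim\|v\|^2$. ∎

In the next two proofs, a dot denotes differentiation in the direction $v$. For the interval $I$ with split $k$, we write $y_I=y_{k+1}$.

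**Lemma 4.4.** *If $y=\Phi'(\xi)v$, then $\|v\|\le8q\|y\|$.*

**Proof.** We have

$$\dot c_+=y_I+\Lambda\kappa\dot c_-,\qquad\dot c_I=(a+b\Lambda\kappa)\dot c_-+by_I.$$

In both cases of (4.4), $(1+\Lambda\kappa)/(a+b\Lambda\kappa)\le(1-\varepsilon)^{-1}$. Hence

$$|\dot c_-|+|\dot c_+|\le(1-\varepsilon)^{-1}|\dot c_I|+3|y_I|.$$

Let $X_l$ be the Euclidean norm of $(\dot c_I)_{|I|=2^l}$. Then $X_{l-1}\le(1-\varepsilon)^{-1}X_l+3\|y\|$. Since $X_q=|y_1|$ and $X_0=\|v\|$, (4.1) gives $\|v\|\le2(1+3q)\|y\|$. ∎

**Lemma 4.5.** *If $y=\Psi'(\xi)v$, then*

$$\|v\|\le|y_1|+24q\sum_{i\ge2}|y_i|. \tag{4.5}$$

*Moreover, if $\xi_M\le2$, then*

$$\Psi_1(\xi)\le2m_q+12\sum_{i\ge2}|\Psi_i(\xi)|. \tag{4.6}$$

**Proof.** Put $Z_I=\sum_{i\in I,\,i>\min I}|y_i|$, so that $Z_I=Z_-+Z_++|y_I|$. We show by induction that, for $|I|=2^l$,

$$\dot c_I=\gamma_I\dot t_I+\beta_I,\qquad(1-\varepsilon)^l\le\gamma_I\le(1+\varepsilon)^l,\qquad|\beta_I|\le2(1+1/q)^lZ_I. \tag{4.7}$$

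For $l=0$, take $\gamma_I=1$ and $\beta_I=0$. For $l\ge1$, we have

$$\dot t_-=\dot t_I-\Lambda\kappa\dot c_-,\qquad\dot t_+=y_I+\Lambda\kappa\dot c_-,\qquad(1+\Lambda\kappa\gamma_-)\dot c_-=\gamma_-\dot t_I+\beta_-. \tag{4.8}$$

Substitution in $\dot c_I=a\dot c_-+b\dot c_+$ gives the required identity with

$$\gamma_I=\mu\gamma_-,\qquad\beta_I=\mu\beta_-+b(\gamma_+y_I+\beta_+),\qquad\mu=\frac{a+b\Lambda\kappa\gamma_+}{1+\Lambda\kappa\gamma_-}.$$

In case (i), $\gamma_I=a\gamma_-$. In case (ii), $\gamma_I$ is the mean of $\gamma_-,\gamma_+,0$ with weights proportional to $1-\kappa,\ \Lambda\kappa\gamma_-,\ \kappa$. The normalized weight of $0$ is at most $1/(\Lambda\gamma_-)\le\varepsilon$. So the bounds on $\gamma_I$ hold in both cases.

By (4.1), $\mu=\gamma_I/\gamma_-\le1+1/q$, and the bound on $\beta_I$ follows. This proves (4.7). In particular, $\gamma_I\ge1/2$ and $|\beta_I|\le6Z_I$.

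By (4.8), $\Lambda\kappa\dot c_-=\theta(\dot t_I+\beta_-/\gamma_-)$ with $\theta\in[0,1]$. Therefore

$$|\dot t_-|+|\dot t_+|\le|\dot t_I|+|y_I|+4|\beta_-|\le|\dot t_I|+24Z_I.$$

Summing over the intervals of each of the $q$ levels proves (4.5).

By Property 2.1, $\Psi$ is a diffeomorphism. To prove (4.6), we may assume $\Psi_1(\xi)\ge0$. Integrate (4.7) for $I_0$ along the curve $\theta\mapsto\Psi^{-1}(\theta\Psi(\xi))$, $0\le\theta\le1$. This gives

$$c_{I_0}(\xi)\ge\tfrac12\Psi_1(\xi)-6\sum_{i\ge2}|\Psi_i(\xi)|.$$

By Lemma 4.1, the left side is at most $m_q$. ∎

## §5. The Lower Bound for Randomized Methods

We hide each coordinate of $\Psi$, except the first, in a small random set of rows with random signs. To activate that coordinate, a method must get all the signs right.

Let $p=2\lceil4\log_2n\rceil$ and suppose that $pM\le n/2$. Take disjoint $p$-element *blocks* $B_2,\dots,B_M\subset\{2,\dots,n\}$ and signs $\sigma_j=\pm1$. Define $w_1=e_1$, $\xi_1(x)=x_1$ and, for $k\ge2$,

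$$w_k=\sum_{j\in B_k}\sigma_je_j,\qquad\xi_k(x)=-\frac1p\log\Big(\frac1p\sum_{j\in B_k}e^{-p\sigma_jx_j}\Big).$$

Let $W=[w_1,\dots,w_M]$. Then

$$\|W\|=\sqrt p,\qquad\xi(0)=0,\qquad\xi(x+Wz)=\xi(x)+z,\qquad\xi'(x)W=I.$$

The functions $\xi_k$ depend on disjoint sets of coordinates, and they satisfy $\|\nabla\xi_k\|\le1$ and $\|\nabla^2\xi_k\|\le p$. Also,

$$\xi_k(x)\le1+\min_{j\in B_k}\sigma_jx_j\qquad(k\ge2). \tag{5.1}$$

With $\Delta=\operatorname{diag}(M^{-1/2},1,\dots,1)$, put

$$G(x)=x+W[\Psi(\xi(x))-\xi(x)],\qquad H(x)=\Delta[G(x)-4m_qe_1]. \tag{5.2}$$

**Lemma 5.1.** *The map $H$ satisfies (A1) and (A2) on $\mathbb R^n$, with constants $1\le K\lesssim p^{3/2}$ and $1\le\alpha\lesssim\sqrt{pM}$ independent of the blocks and signs. Moreover, $\|H(0)\|\lesssim\sqrt M$, and $\|H(x)\|>1$ whenever $\xi_M(x)\le2$.*

**Proof.** We have $\|\xi'\|\le1$ and

$$G''[v]=W\big(\Psi''[\xi'v]\,\xi'+(\Psi'-I)\,\xi''[v]\big).$$

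The rows of $\xi''[v]$ have disjoint supports, and $\|\xi''[v]\|_F\le p\|v\|$. The column bound in Lemma 4.3 therefore gives $\|(\Psi'-I)\xi''[v]\|_F\lesssim p\|v\|$. The other bound in that lemma controls the first term. Since $\|\Delta\|\le1$, we obtain $K\lesssim p^{3/2}$.

Let $y=G'v$. Since $\xi'W=I$,

$$\xi'y=\Psi'\xi'v,\qquad v=y-W(\xi'y-\xi'v).$$

By (4.5), $\|\xi'v\|\le25q\sqrt M\,\|\Delta y\|$. Also $\|y\|\le\sqrt M\,\|\Delta y\|$. Hence $\|v\|\lesssim\sqrt{pM}\,\|H'v\|$.

Clearly $\|H(0)\|=4m_q/\sqrt M\lesssim\sqrt M$. Finally, $\Psi(\xi(x))=\xi(G(x))$. If $\xi_M(x)\le2$, then (4.6) gives

$$4m_q-\sqrt M\,\|H(x)\|\le G_1(x)\le2m_q+12\sqrt M\,\|H(x)\|.$$

Since $m_q\ge21M$, this implies $\|H(x)\|>1$. ∎

**Lemma 5.2.** *Let $n\ge50$ and $T=\lfloor n/50\rfloor$, and choose the blocks and signs uniformly at random. A row method making fewer than $(M-1)T$ evaluations of $H$ returns a point with $\xi_M>2$ with probability at most $1/n$. This holds even if it may evaluate anywhere in $\mathbb R^n$.*

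**Proof.** By conditioning on its random choices, we may take the method to be deterministic. Add evaluations at its output point until there are exactly $(M-1)T$. Divide them into phases $1,\dots,M-1$ of length $T$.

Let $H^{(k)}$ be the map obtained from (5.2) by keeping only $\tau_1,\dots,\tau_k$ in (4.3). Its $j$-th component is determined by $w_1,\dots,w_k$ and the single entry $(w_{k+1})_j$. Consider an auxiliary run in which the answers in phase $k$ come from $H^{(k)}$. If necessary, extend the rules of the method arbitrarily to such answers.

Say that $x$ *opens* $B_l$ if $\sigma_jx_j>0$ for every $j\in B_l$. If $x$ opens no block with index $l>k$, then $H=H^{(k)}$ near $x$, by (5.1) and Lemma 4.1. Let $\mathcal E_l$ be the event that some point of the auxiliary phases $1,\dots,l-1$ opens $B_l$. Outside $\bigcup_{l=2}^M\mathcal E_l$, the auxiliary run is the true run, and its output has $\xi_M\le1$.

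Fix $l$ and condition on $w_1,\dots,w_{l-1}$. This determines the first $l-2$ phases. The block $B_l$ is uniform among the $p$-subsets of a set of at least $n/2$ indices, and its signs are independent and uniform.

An evaluation in phase $l-1$ discloses at most the entry of $w_l$ in the chosen row, and we regard that entry as disclosed. Given the earlier disclosures, it is a new nonzero entry with probability at most

$$\frac p{n/2-T}\le\frac p{24T}.$$

So the probability of disclosing at least $p/2$ nonzero entries is at most

$$\binom T{p/2}\Big(\frac p{24T}\Big)^{p/2}\le\Big(\frac e{12}\Big)^{p/2}\le2^{-p/2}.$$

While fewer than $p/2$ have been disclosed, the remaining signs are independent and uniform, even given $B_l$. Each point chosen during this time opens $B_l$ with conditional probability at most $2^{-p/2}\le n^{-4}$. Hence

$$\sum_{l=2}^M\Pr(\mathcal E_l)\le M(1+MT)\,n^{-4}\le1/n.\qquad∎$$

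**Theorem 5.1.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and $(\log n)^C\le h\le n^{3/2}$,*

$$\frac{h^{2/3}}{(\log n)^C}\le S_{\rm ran}(n,h)\le4000\,h^{2/3}.$$

**Proof.** In this range, $h/\sqrt n\le h^{2/3}$. The upper bound follows from (3.5) and Markov's inequality.

By Lemma 5.1, there is an absolute constant $C_1\ge3$ such that

$$\alpha^2K\|H(0)\|\le M^{3/2}(\log n)^{C_1}$$

whenever $n$ is large and $pM\le n/2$. Choose the largest power of two $M$ for which the right side is at most $h$. For large $n$ and $C\ge C_1+1$, we have $2\le M\le n/(\log n)^2$, so $pM\le n/2$.

Every map (5.2) then satisfies (A1)–(A3). By Lemmas 5.1 and 5.2, a method with fewer than $(M-1)T$ evaluations succeeds with probability at most $1/n$ on at least one of these maps. Thus

$$S_{\rm ran}(n,h)\ge\frac{(M-1)T}n\ge\frac M{200}\ge\frac{h^{2/3}}{400(\log n)^{2C_1/3}}.$$

This proves the lower bound. ∎

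## §6. The Lower Bound for Deterministic Methods

Against a deterministic method we use $\Phi$, whose inverse derivative is smaller than the bound (4.5) for $\Psi$. In each phase, we move the new information to rows that the method has not read.

Put $\zeta(u)=1-\chi(2|u|-2)$. Thus $\zeta=0$ for $|u|\le1$ and $\zeta=1$ for $|u|\ge3/2$. For $1\le k<M$, define

$$\pi_k(\xi)=\chi\Big(\sum_{l>k}\zeta(\xi_l)\Big),\qquad\Theta_k(\xi)=\pi_k(\xi)\,[N(P_{k+1}\xi)-N(P_k\xi)].$$

**Lemma 6.1.** *The map $\Theta_k$ is supported in*

$$\{\xi:\ |\xi_k|\ge2,\ \ |\xi_l|\le3/2\ \text{ for all }l>k\},$$

*and these sets are pairwise disjoint. Moreover,*

$$P_{k+1}\Theta_k=\Theta_k,\qquad\|\Theta_k'\|_F\lesssim1,\qquad\|\Theta_k''[v]\|_F\lesssim\|v\|.$$

**Proof.** Write $Y=N(P_{k+1}\xi)-N(P_k\xi)$. On the support of $\pi_k$, we have $|\xi_l|\le3/2$ for all $l>k$. There Lemma 4.2 gives $P_{k+1}Y=Y$. If also $|\xi_k|\le2$, the same lemma with index $k-1$, applied to $P_{k+1}\xi$, gives $Y=0$. The disjointness is immediate.

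Since $\zeta\ge0$, we have $\zeta'^2\le2\zeta\sup|\zeta''|$. The sum defining $\pi_k$ is at most $1$ on the support of $\pi_k$. Hence $\nabla\pi_k$ and $\nabla^2\pi_k$ are bounded by absolute constants.

On the same set, Lemma 4.3 and the identity

$$Y'=[N'(P_{k+1}\xi)-N'(P_k\xi)]P_k+N'(P_{k+1}\xi)\,e_{k+1}e_{k+1}^T$$

give $\|Y\|\lesssim1$, $\|Y'\|_F\lesssim1$ and $\|Y''[v]\|_F\lesssim\|v\|$. The product rule completes the proof. ∎

Let $E$ be as in Property 2.2, and now let $T=\lfloor c_0^2n/4\rfloor$.

**Lemma 6.2.** *For each set $Q$ of at most $T$ indices, there is a linear map $L:E\to\mathbb R^n$ whose values vanish on $Q$ and which satisfies*

$$\|L\|\le2/c_0,\qquad u^TLv=u^Tv\quad(u,v\in E). \tag{6.1}$$

**Proof.** Let $V:E\to\mathbb R^n$ set the coordinates in $Q$ to zero. For $v\in E$,

$$\sqrt n\,\|Vv\|\ge\sum_{j\notin Q}|v_j|\ge(c_0\sqrt n-\sqrt T)\|v\|\ge\tfrac12c_0\sqrt n\,\|v\|.$$

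Take $L=V(V^*V)^{-1}$. Then $\|L\|\le2/c_0$ and $u^TLv=(Vu)^TLv=u^Tv$. ∎

Suppose that $L_1,\dots,L_{M-1}$ satisfy (6.1) and that $u_1,\dots,u_M\in E$ are orthonormal. Suppose also that the vectors $w_1=u_1$ and $w_{k+1}=L_ku_{k+1}$ are pairwise orthogonal. Let $U=[u_1,\dots,u_M]$, $W=[w_1,\dots,w_M]$ and $\xi=U^Tx$, and define

$$H(x)=x-2m_qu_1+WN(\xi)+\sum_{k=1}^{M-1}(L_kU-W)\Theta_k(\xi). \tag{6.2}$$

**Lemma 6.3.** *This map satisfies (A1) and (A2) on $\mathbb R^n$, with constants $1\le\alpha,K\lesssim1$ depending only on $q$. Moreover, $\|H(0)\|\lesssim M$, and $\|H(x)\|>1$ whenever $\xi_M\le2$.*

**Proof.** We have $\|W\|\le2/c_0$, so Lemmas 4.3 and 6.1 give (A1). By (6.1), $U^TW=U^TL_kU=I$. Thus

$$U^TH(x)=\Phi(\xi)-2m_qe_1. \tag{6.3}$$

Let $y=H'v$ and $z=U^Tv$. Lemma 4.4 gives $\|z\|\lesssim\|y\|$, and $N'z=U^Ty-z$. In the identity

$$v=y-WN'z-\sum_k(L_kU-W)\Theta_k'z,$$

at most one term of the sum is nonzero. Hence $\|v\|\lesssim\|y\|$.

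Finally, $\|H(0)\|=2m_q\lesssim M$. If $\xi_M\le2$, then (6.3) and Lemma 4.1 give $u_1^TH(x)\le-m_q<-1$. ∎

**Theorem 6.1.** *There are absolute constants $C,h_0,n_0$ such that, for $n\ge n_0$ and $h_0\le h\le\sqrt n/\log n$,*

$$\frac h{(\log h)^C}\le S_{\rm det}(n,h)\le2h.$$

**Proof.** The upper bound is (2.3). By Lemma 6.3, there is an absolute constant $C_2$ and a power of two $M$ with $h/(\log h)^{C_2}\le M\le h$ and $M\ge2$, such that every map (6.2) satisfies (A1)–(A3).

Consider a deterministic method with fewer than $(M-1)T$ evaluations. As before, add evaluations at its output and form $M-1$ phases of length $T$. Choose any unit vector $u_1\in E$. In phase $k$, give the answers of

$$H^{(k)}(x)=x-2m_qu_1+WP_kN(P_k\xi)+\sum_{i<k}(L_iU-W)\Theta_i(P_k\xi).$$

By Lemma 6.1, this map involves only $u_1,\dots,u_k$ and $L_1,\dots,L_{k-1}$.

At the end of phase $k$, let $Q_k$ be the set of rows read in that phase, and take $L_k$ from Lemma 6.2 with $Q=Q_k$. The conditions

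$$u\in E,\qquad u\perp u_1,\dots,u_k,\qquad L_ku\perp w_1,\dots,w_k$$

define a subspace of dimension at least $n/2-2M\ge n/4$. Choose a unit vector $u_{k+1}$ in it such that $|u_{k+1}^Tx|<1$ at every point $x$ used so far.

Such a vector exists. There are at most $n^2$ points, each of norm at most $12h$. By Property 2.3, a random choice fails with probability at most

$$2n^2\exp\Big(-\frac n{1152h^2}\Big)\le2n^2\exp\Big(-\frac{(\log n)^2}{1152}\Big),$$

which is less than $1$ for large $n$.

After the last phase, the map $H$ is fully defined. We check that it gives the answers already supplied. Every point of phase $k$ lies in the open set

$$\Omega_k=\{x:\ |\xi_l|<1\ \text{ for all }l>k\}.$$

On $\Omega_k$, Lemmas 4.2 and 6.1 give

$$\Theta_i(\xi)=\Theta_i(P_k\xi)\ \ (i<k),\qquad\Theta_k(\xi)=N(\xi)-N(P_k\xi),\qquad\Theta_i(\xi)=0\ \ (i>k).$$

Consequently,

$$H(x)-H^{(k)}(x)=L_k\big[N_{k+1}(P_k\xi)\,u_{k+1}+U\Theta_k(\xi)\big].$$

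The components of this difference in $Q_k$ vanish identically on $\Omega_k$. Thus all the values and gradients supplied were those of $H$.

The output has $|\xi_M|<1$, so the method fails by Lemma 6.3. Hence $S_{\rm det}(n,h)\ge(M-1)T/n$, which proves the theorem. ∎

For example, let $h=n^a$ with $0<a<1/2$ fixed. Theorems 5.1 and 6.1 give

$$S_{\rm ran}(n,h)=h^{2/3+o(1)},\qquad S_{\rm det}(n,h)=h^{1+o(1)}\qquad(n\to\infty).$$

We have not determined the logarithmic factors or the complexity outside the stated ranges. Lemma 3.1 uses the Frobenius norm in (A1), and we leave open whether a saving remains under a Lipschitz condition in the spectral norm alone.
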